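# The Length of the Branch-Free Staircase in the Integral Simplex Using Decomposition

Claude

*Autonomous unpublished manuscript*

The integral simplex using decomposition (ISUD) improves an integer solution of a set partitioning problem by solving a linear program, and it branches only when the answer is not column disjoint. We ask how many improving moves it can make without branching on a problem with $m$ rows and $n$ columns. When all columns are priced, we show that it makes at most $m+20n\sqrt{m\ln m}$ such moves in succession, whatever the costs. Earlier arguments give $O(nm\log m)$. For large $m$ and $m\le n\le 2^{m^{1/3}}$, we construct instances that it solves without branching in $\Omega(n\sqrt m)$ moves. The multi-phase strategy, which in phase $k$ prices only the columns with at most $k$ incompatibilities, has a very different worst case. For $2\le k\le m/1537$ and $2m\le n\le 2^km$, the largest possible number of branch-free moves in phase $k$ is $(nk/m)^{\Theta(m/k)}$. This lower bound holds even when the linear relaxation is integral.

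*Subject classifications:* integral simplex; set partitioning problem; worst-case analysis.

## 1. Introduction

We study the set partitioning problem

$$(\mathbb P)\qquad \min\{cx \mid Ax=e,\ x\in\{0,1\}^n\}.$$

Here $A$ is a binary matrix with $m\ge2$ rows and $n$ distinct nonzero columns $A_j$, the costs are real, and $e$ is a vector of ones. The polytope of the linear relaxation is $X=\{y\ge0\mid Ay=e\}$.

Balas and Padberg (1972) showed that an optimal solution can be reached from any integer solution by pivots that visit only integer solutions, with costs descending like a staircase. The ISUD algorithm of Zaghrouti et al. (2014) builds such a staircase. Its main tool is a linear program, the complementary problem (*CP*). When the solution of *CP* is column disjoint, it gives the next integer solution directly. Otherwise the algorithm branches. Their experiments show that branching is often unnecessary, and that pricing only columns with few incompatibilities makes the algorithm much faster.

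Zaghrouti et al. (2014, §4.2) point out that the length bound of Balas and Padberg uses knowledge of the final solution and does not carry over to ISUD. Later work studied how to obtain disjoint solutions more often (Rosat et al. 2017a, b). We ask what is gained when they are obtained: *how long can a staircase be if it is built without branching, and how does the answer depend on the phase number?*

Section 2 recalls the algorithm and the closest results. For the rule that maximizes the improvement per changed coordinate on an arbitrary set of binary vectors, Deza and Pokutta (2026) place the worst case between $\Omega(n^{3/2})$ and $O(n^2\log n)$. For ISUD with all columns priced, the argument of Kitahara and Mizuno (2013) bounds the number of branch-free moves by $O(nm\log m)$.

Section 3 lowers this to $O(n\sqrt{m\log m})$ for consecutive moves. The relaxation need not be integral. The same proof lowers the upper bound of Deza and Pokutta to $O(n^{3/2}\sqrt{\log n})$ for 0/1 polytopes defined by equations and variable bounds.

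Section 4 constructs instances on which ISUD, pricing all columns, makes $\Omega(n\sqrt m)$ moves and never branches, for large $m$ and $m\le n\le2^{m^{1/3}}$. In this range the upper bound is tight within a factor $O(\sqrt{\log m})$.

Section 5 treats the multi-phase strategy. For $2\le k\le m/1537$ and $2m\le n\le2^km$, the worst-case number of branch-free moves in phase $k$ is $(nk/m)^{\Theta(m/k)}$. In particular, it is exponential for every fixed $k\ge2$. We have not tried to optimize any of the constants.

## 2. Preliminaries

### 2.1. Results from Zaghrouti, Soumis, and El Hallaoui

We identify a column with the set of rows that it covers, and an integer solution $x$ with the set of its columns, called its *clusters*. The *degree* of a column, or its number of incompatibilities, is the number of clusters of which it covers some rows but not all. A column of degree zero is *compatible*: it is a union of clusters.

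ISUD alternates between two steps. We call each change of the integer solution a *move*.

*Step 1.* While some compatible column costs less than the clusters that it contains, substitute it for them.

*Step 2, in phase $k$.* Let $I$ be the set of columns of degree between $1$ and $k$. Find a basic optimal solution of

$$
(CP)\qquad
\begin{aligned}
Z^{CP}=\min\ &\sum_{j\in I}c_jv_j-\sum_{l\in x}c_l\lambda_l\\
\text{s.t. }&\sum_{j\in I}v_jA_j=\sum_{l\in x}\lambda_lA_l,\qquad e\cdot v=1,\qquad v\ge0 .
\end{aligned}
$$

Eliminating the free variables $\lambda$ gives the form used by Zaghrouti et al. If *CP* is infeasible or $Z^{CP}\ge0$, the phase is *exhausted*. Otherwise let $S$ be the support of $v$. The algorithm branches unless the columns of $S$ are pairwise disjoint, in which case it applies the following result.

**Propositions 6 and 7** (*Zaghrouti et al. 2014*). *If $Z^{CP}<0$ and $S$ is column disjoint, then $v_j=1/|S|$ on $S$. Substituting $S$ for the clusters that it meets gives an integer solution $x'$ with $cx'=cx+|S|Z^{CP}$.*

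We call this a *branch-free move*. The *mono-phase* algorithm prices all columns, which amounts to taking $k=m$. The *multi-phase* algorithm goes through a prescribed sequence of phase numbers.

### 2.2. Results on Minimum-Mean Augmentation

The normalization $e\cdot v=1$ makes *CP* a relative of minimum-mean cycle canceling (Goldberg and Tarjan 1989), whose worst case on capacitated networks was determined by Radzik and Goldberg (1994). On a set of binary vectors, the analogous rule moves from $x$ to a point $y$ maximizing $(cx-cy)/\|x-y\|_1$. It is called maximum-ratio augmentation, or steepest descent. De Loera et al. (2022) proved that its number of moves is strongly polynomial. The best bounds that we know of are the following.

**Proposition 3.6 and Theorem 4.3** (*Deza and Pokutta 2026*). *For $n\ge2$, maximum-ratio augmentation makes at most $\frac32n^2\ln n$ moves on any subset of $\{0,1\}^n$. On some instance it makes more than $n^{3/2}/128$ moves, however ties are broken.*

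Their instance is an explicit list of $\Theta(n^{3/2})$ points. Its cost is a binary counter with a sliding exponent, and cost-free coordinates taken from a code keep distant points far apart. Section 4 uses the same mechanism. The additional work there is to generate the sequence from a set partitioning matrix with far fewer columns than moves, and to make each move better than every fractional direction.

For standard-form programs whose vertices are binary, Kitahara and Mizuno (2013) showed that Dantzig's rule visits $O(nm\log m)$ vertices. Their argument is that a column disappears for good once its optimal reduced cost exceeds the optimality gap. We use this idea in §§3.2 and 5.1.

### 2.3. A Result from Coding Theory

Both constructions use the greedy code of Gilbert (1952).

**Lemma 1.** *For every integer $a\ge1$, a set $\Omega$ of size $256a$ has subsets $C_0,\dots,C_{2^a-1}$ of size $a$, any two of which share at most $a/4$ elements.*

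*Proof.* There are $2^{8a}$ words of length $a$ over 256 letters. A given word agrees in more than $a/4$ positions with at most $2^a\,256^{3a/4}=2^{7a}$ words. Greedy selection therefore gives $2^a$ words that pairwise agree in at most $a/4$ positions. Represent each word by its set of (position, letter) pairs. □

## 3. An Upper Bound for the Mono-Phase Algorithm

Section 3.1 shows that consecutive branch-free moves all maximize the same kind of ratio over $X$. Section 3.2 bounds the length of any such sequence.

### 3.1. Properties of a Branch-Free Move

For a binary vector $x$ and a vector $y\ge0$, let

$$D(x,y)=\sum_{j\notin x}y_j .$$

If $y$ is binary, this counts the columns of $y$ that are not in $x$. Every $y\in X$ satisfies $D(x,y)\le e\cdot y\le m$.

Let $Y$ be the face of $X$ on which only the columns of $x\cup I$ may be positive. For $y\in Y\setminus\{x\}$, the values

$$v_j=y_j/D(x,y),\qquad \lambda_l=(1-y_l)/D(x,y)$$

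are feasible for *CP* and have objective value $(cy-cx)/D(x,y)$. Conversely, a feasible $(v,\lambda)$ gives the point $x+\theta(v,-\lambda)\in Y$ for small $\theta>0$. Thus the feasible set of *CP* is a cross-section of the cone of $Y$ at $x$, and its basic solutions correspond to the edges of $Y$ at $x$. This description is standard (see Rosat et al. 2017a, b).

**Proposition 1.** *Let a branch-free move in phase $k$ lead from $x$ to $x'$, and let $\mu=-Z^{CP}$. Then*

$$cx-cy\le\mu D(x,y) \tag{1}$$

*for every $y\in X$ supported on columns of degree at most $k$. Equality holds for $y=x'$.*

*Proof.* For $y\in Y$, this follows from the description above. For any other $y$, transfer the value of each compatible column outside $x$ to the clusters that it contains. This gives a point of $Y$ and does not increase $D(x,y)$. It does not increase the cost either, because Step 1 has stopped. Hence (1) holds for $y$. Equality at $x'$ follows from $D(x,x')=|S|$. □

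**Proposition 2.** *In the mono-phase algorithm, Step 1 makes no move after a branch-free move.*

*Proof.* Let the branch-free move lead from $x$ to $x'$, and suppose that Step 1 then reaches $x''$ by merging some clusters of $x'$. If they all belong to $x$, the same merger was available at $x$, where Step 1 had stopped. So the merger removes at least one column outside $x$, and it adds only one column. Hence $D(x,x'')\le D(x,x')$ and

$$cx-cx''>cx-cx'=\mu D(x,x')\ge\mu D(x,x''),$$

which contradicts (1). □

### 3.2. The Number of Consecutive Moves

The bound balances two effects. Moves with many entering columns reduce the optimality gap quickly. Moves with few entering columns must soon reuse a column, and reuse forces the mean improvement $\mu$ to fall. The argument does not need a binary matrix.

**Proposition 3.** *Let $X'=\{y\in\mathbb R^n\mid A'y=b',\ y\ge0\}$, and suppose that $e\cdot y\le p$ on $X'$, where $p\ge2$. Let $x^0,\dots,x^T$ be binary points of $X'$ with strictly decreasing costs. Suppose that for each $t<T$ there is $\mu_t>0$ such that*

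$$cx^t-cy\le\mu_tD(x^t,y)\quad\text{for all }y\in X', \tag{2}$$

*with equality for $y=x^{t+1}$. Then $T\le20n\sqrt{p\ln p}$.*

*Proof.* Let $z^*$ be the minimum of $c$ on $X'$, and let $\gamma\ge0$ be the reduced costs of an optimal dual solution. Then $\gamma y=cy-z^*$ on $X'$. Put $G_t=\gamma x^t$ and $s_t=D(x^t,x^{t+1})$, so that $1\le s_t\le p$. Applying (2) to $x^{t+1}$ and to an optimal point gives

$$G_t-G_{t+1}=\mu_ts_t,\qquad G_t/p\le\mu_t\le G_t. \tag{3}$$

*Reuse lowers the mean.* Consider the moves $t=a,\dots,b-1$, and let $f_j$ be the number of them in which column $j$ leaves. In the difference $\sum_ts_t-D(x^a,x^b)$, column $j$ contributes its number of entries, less one if $j\in x^b\setminus x^a$. Entries and exits alternate, so this contribution is at least $\max(f_j-1,0)$. By (2), $\sum_t\mu_ts_t\le\mu_aD(x^a,x^b)$. Therefore

$$\sum_j\max(f_j-1,0)\le\sum_{t=a}^{b-1}\Bigl(1-\frac{\mu_t}{\mu_a}\Bigr)s_t. \tag{4}$$

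Taking $b=a+2$ recovers the familiar fact that $\mu_t$ is nonincreasing.

*Epochs.* For an integer $i$, let $U=p^{2i}$. Epoch $i$ consists of the moves $t$ with $U/p^2<G_t\le U$. Let $T_i$ be their number. Call column $j$ *active* in this epoch if $U/p^4<\gamma_j\le U$, and let $n_i$ be the number of active columns. A column is active in at most two epochs, so $\sum_in_i\le2n$.

Let $t$ be a move of epoch $i$, and let $G'_t$ be the part of $G_t$ due to active columns. The solution $x^t$ has at most $p$ columns, and none has $\gamma_j>U$. Hence, by (3),

$$G'_t\ge G_t-U/p^3>G_t-G_t/p\ge G_{t+1}\ge G'_{t+1}.$$

So an active column leaves in every move of the epoch, and the set of active columns in the solution never repeats. In particular,

$$T_i\le2^{n_i}-1. \tag{5}$$

By (3), $G_{t+1}\le G_t\exp(-s_t/p)$. Treating the last move of the epoch separately, we obtain

$$\sum_{t\text{ in epoch }i}s_t\le2p\ln p+p\le4p\ln p. \tag{6}$$

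Also by (3), throughout the epoch,

$$U/p^3<\mu_t\le U. \tag{7}$$

*Blocks.* Suppose that $n_i\ge1$. Divide the epoch into $\beta=\lfloor T_i/(2n_i)\rfloor$ blocks of $2n_i$ consecutive moves, and a remainder. For a block $a,\dots,b-1$, put $\sigma=\sum_ts_t$ and $\delta=\ln(\mu_a/\mu_{b-1})$.

Active columns leave at least $2n_i$ times in the block, so the left side of (4) is at least $n_i$. The right side is at most $\delta\sigma$. Summing over the blocks and using the Cauchy–Schwarz inequality with (6) and (7),

$$\beta\sqrt{n_i}\le\sum\sqrt{\delta\sigma}\le\sqrt{(3\ln p)(4p\ln p)}.$$

It follows that

$$T_i\le2n_i(\beta+1)\le2n_i+7\sqrt{pn_i}\,\ln p. \tag{8}$$

If $n_i\ge\frac12\log_2p$, then $\ln p\le1.18\sqrt{n_i\ln p}$. Since $2\le1.7\sqrt{p\ln p}$, inequality (8) gives $T_i\le10n_i\sqrt{p\ln p}$. If $n_i<\frac12\log_2p$, the same bound follows from (5). Summing over $i$ completes the proof. □

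**Corollary 1.** *From any integer solution, mono-phase ISUD makes at most $m+20n\sqrt{m\ln m}$ moves before it either branches or stops.*

*Proof.* Each move of Step 1 reduces the number of clusters, so the first execution of Step 1 makes fewer than $m$ moves. By Proposition 2, all later moves before the first branching are branch-free moves of Step 2. By Proposition 1, they satisfy the hypotheses of Proposition 3 with $p=m$. □

**Corollary 2.** *Let $n\ge2$, and suppose that all vertices of $\{y\in[0,1]^n\mid A'y=b'\}$ are binary. Then maximum-ratio augmentation on these vertices makes at most $40n^{3/2}\sqrt{\ln n}$ moves.*

*Proof.* For binary $x$, the function $\|x-y\|_1$ is affine on the cube. So the best ratio over the vertices is the best ratio over the polytope. Add the variables $1-y_j$. There are now $2n$ variables with sum $n$, and $D$ equals the original $\ell_1$ distance. Apply Proposition 3 with $p=n$. □

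For example, Corollary 2 applies to minimum-mean cycle canceling, started from an integer flow, in a network with $n$ arcs of unit capacity.

## 4. A Lower Bound for the Mono-Phase Algorithm

This section proves the following result.

**Proposition 4.** *There is a constant $\eta>0$ such that, for all sufficiently large $m$ and all $n$ with $m\le n\le2^{m^{1/3}}$, some instance with at most $m$ rows and $n$ columns has the following property. From a suitable initial solution, mono-phase ISUD reaches an optimal solution without branching and makes at least $\eta n\sqrt m$ moves, however ties are broken.*

The cost will be a counter that halves every $L=\Theta(\sqrt m)$ moves. Its binary digits are stored in *slots*, at the price of two columns per halving. Three *clocks* with different periods record the time. They also control *padding* columns, which make a jump ahead in time require many entering columns.

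Section 4.1 builds the instance. Sections 4.2 and 4.3 show that *CP* advances the time by exactly one unit, and §4.4 ends the run and counts rows and columns.

### 4.1. Construction of the Instance

Let $\ell\ge10$ be an integer and $Q\ge4$ an even integer. Put

$$L=2^\ell,\qquad a=12L,\qquad W=2000L,\qquad w=\ell+4020,\qquad \Pi=2wW.$$

The numbers $Q_1=Q-1$, $Q_2=Q$, and $Q_3=Q+1$ are pairwise coprime. Let $H=Q_1Q_2Q_3$ and $M_g=Q_g\Pi$. We assume that $wQ_3\le2^a$ and use the sets of Lemma 1.

**The counter.** Write each integer time as $t=iL+\tau$ with $0\le\tau<L$, and define

$$N_t=2^{-i}(2L-\tau),\qquad s_t=48(L+\tau),\qquad \mu_t=2^{-i}/s_t.$$

These will be the cost at time $t$, the size of the next move, and its mean improvement. Direct calculation, including the case $\tau=L-1$, gives

$$N_t-N_{t+1}=\mu_ts_t,\qquad \frac{\mu_{t+1}}{\mu_t}\le1-\frac1{2L},\qquad 4a\le s_t<8a,\qquad N_t\le9aL\mu_t. \tag{9}$$

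Let $b_\kappa(t)=\lfloor2^\kappa N_t\rfloor\bmod2$ be the binary digit of $N_t$ of weight $2^{-\kappa}$. It vanishes unless $i-\ell-1\le\kappa\le i$.

**Registers.** A *register* is a family of columns, called its states, together with a row covered by exactly these columns. A feasible $y$ puts total mass one on each register. We use $w$ slots and three clocks.

Slot $r$, for $0\le r<w$, has the states $(h,b)$ with $0\le h<H$ and $b\in\{0,1\}$. State $(h,b)$ costs $b\,2^{-(r+wh)}$, and its *signature* is $(h\bmod2,\,b)$. All other columns of this subsection cost zero.

At time $t$, slot $r$ *watches* the unique position $\kappa=r+wh_r(t)$, with $h_r(t)$ an integer, that satisfies

$$i-\ell-2010<\kappa\le i+2010.$$

Its state at time $t$ is $(h_r(t),b_\kappa(t))$. Adding $wL$ to $t$ adds one to $h_r(t)$ and preserves the digit. Hence the signature depends only on $t\bmod\Pi$, and $h_r(t)\bmod Q_g$ depends only on $t\bmod M_g$.

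Clock $g$, for $g=1,2,3$, has the states $u\in\mathbb Z_{M_g}$. Its state at time $t$ is $t\bmod M_g$.

Let $\nu_t\le w+3\le a$ be the number of registers whose state changes between $t$ and $t+1$. It depends only on $t\bmod L$, since adding $L$ to the time shifts all positions by one.

**Ties.** To *tie* a set $V$ of states of one register to a set $V'$ of states of another, add a row covered by $V$ and by the states of the second register outside $V'$. This row forces $V$ and $V'$ to have equal mass. We add three families of ties.

- **(T1)** For $g=2,3$ and each residue modulo $\Pi$, tie the states of clock 1 with this residue to those of clock $g$ with this residue.
- **(T2)** For each slot and each signature, tie the slot states with this signature to the states of clock 1 at which the slot has this signature.
- **(T3)** For each slot $r$, clock $g$, and $\omega\in\Omega$, tie the slot states with $\omega\in C_{h\bmod Q_g}$ to the clock states $u$ with $\omega\in C_{h_r(u)\bmod Q_g}$.

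Fix a residue $h_0$ modulo $Q_g$ and sum the ties (T3) over $\omega\notin C_{h_0}$. States with residue $h_0$ receive coefficient zero. All others receive a coefficient between $3a/4$ and $a$. Hence every feasible $y$ satisfies

$$y(\text{slot }r:\ h\not\equiv h_0)\ \le\ \tfrac43\,y(\text{clock }g:\ h_r(u)\not\equiv h_0), \tag{10}$$

where $y(\cdot)$ denotes mass and the congruences are modulo $Q_g$.

**Padding.** Each clock has its own $2W$ blocks of padding rows. A block consists of a copy of $\Omega$ and $5a$ extra rows. Every padding row has a singleton column. Put

$$a^1_z=s_z-\nu_z-2a,\qquad a^2_z=a^3_z=a.$$

These numbers lie in $[a,6a]$ and have period $L$ in $z$.

For $0\le z<M_g$, the *pattern* $f^g_z$ lies in block $z\bmod2W$ of clock $g$. It consists of $C_{\lfloor z/(2W)\rfloor}$ and $a^g_z-a$ extra rows. With indices modulo $M_g$, let

$$F^g_u=f^g_{u-W}\cup\dots\cup f^g_{u-1}.$$

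State $u$ of clock $g$ covers the padding rows of that clock outside $F^g_u$. So the value of a singleton column is the mass of the states $u$ for which $F^g_u$ contains its row.

Let $x^t$ consist of the states of all registers at time $t$ and the singletons of $F^1_t$, $F^2_t$, and $F^3_t$. Whenever all $h_r(t)$ lie in $[0,H)$, this is an integer solution of cost $N_t$. By (10), the Chinese remainder theorem, and (T2), it is the only feasible point that puts the full mass of each clock on its state at time $t$.

**Lemma 2.** *For each clock $g$, the following hold.*

1. *If $0\le d\le W$, then $|F^g_{u+d}\setminus F^g_u|=\sum_{z=u}^{u+d-1}a^g_z$.*
2. *If $u$ and $u'$ are at cyclic distance $\Delta$, then $\frac34a\min(\Delta,W)\le|F^g_{u'}\setminus F^g_u|\le6a\Delta$.*

*Proof.* Any $2W$ consecutive patterns lie in different blocks, which proves the first statement.

For the second, exactly $\min(\Delta,W)$ of the pattern indices of $F^g_{u'}$ are not indices of $F^g_u$. Each such pattern has at most $6a$ rows. In its block, $F^g_u$ contains either nothing or a pattern with a different codeword. So the pattern contributes at least $3a/4$ rows to the difference. □

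### 4.2. Comparison with Nearby Integer Solutions

In this subsection and the next, fix $t=iL+\tau$ with $w\le i\le wH-w$. Then $x^{t+d}$ is defined for $|d|\le5L$. Let

$$J=\{i-\ell-6,\dots,i+5\}.$$

For $|d|\le5L$, all nonzero digits of $N_{t+d}$ have their positions in $J$. Moreover, each position of $J$ is watched at all times within $W$ of $t$.

**Lemma 3.** *For $|d|\le5L$, we have $N_{t+d}+\mu_tD(x^t,x^{t+d})\ge N_t$, with equality exactly when $d\in\{0,1\}$.*

*Proof.* The case $d\le0$ is clear. By Lemma 2, $D(x^t,x^{t+1})=\nu_t+\sum_ga^g_t=s_t$, which gives equality for $d=1$.

Let $d\ge2$. By Lemma 2,

$$D(x^t,x^{t+d})=\sum_{u=t}^{t+d-1}s_u-R,$$

where each register contributes to $R$ its number of changes, less one if its first and last states differ. A register that changes at most once contributes nothing.

The clocks contribute $3(d-1)$. A slot that does not watch a position of $J$ keeps the digit zero and changes at most once. The five slots watching $i+1,\dots,i+5$ contribute at most $5d$.

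For $\kappa\le i$, let $f_\kappa$ be the number of changes of $b_\kappa$. Then

$$f_\kappa\le\lfloor2^\kappa N_t\rfloor-\lfloor2^\kappa N_{t+d}\rfloor<d\,2^{\kappa-i}+1.$$

If $f_\kappa\ge2$, this gives $f_\kappa\le2(f_\kappa-1)<2d\,2^{\kappa-i}$. So the remaining slots contribute at most $4d$ in total. Altogether, $R\le12d-3<24(d-1)$.

By (9), each $u>t$ satisfies $(1-\mu_u/\mu_t)s_u\ge4a/(2L)=24$. Hence

$$N_{t+d}+\mu_tD(x^t,x^{t+d})-N_t=\mu_t\left(\sum_{u=t}^{t+d-1}\Bigl(1-\frac{\mu_u}{\mu_t}\Bigr)s_u-R\right)>0.\qquad\square$$

### 4.3. Comparison with All Fractional Solutions

**Lemma 4.** *Every $y\in X$ satisfies $cy+\mu_tD(x^t,y)\ge N_t$, with equality exactly on the segment from $x^t$ to $x^{t+1}$.*

*Proof.* For $|d|\le5L$, let $\rho_d$ be the mass of the states of a clock that are congruent to $t+d$ modulo $\Pi$. By (T1), it is the same for the three clocks. Let $\rho^*=1-\sum_d\rho_d$.

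Call a clock state *remote* if its cyclic distance from $t$ exceeds $W$. Let $\zeta$ be the total mass of remote states over the three clocks. A state with the residue of $t+d$ is either $t+d$ itself or remote.

*The register columns.* A register contributes to $D(x^t,y)$ its mass outside its state at time $t$. This is at least the sum of $\rho_d$ over those $d$ for which its states at $t$ and $t+d$ differ. For a clock, this is clear. For a slot, it follows from (T2): since $|h_r(t+d)-h_r(t)|\le1$, the two states differ exactly when their signatures do.

*The padding columns.* The padding of clock $g$ contributes to $D(x^t,y)$ the average of $|F^g_u\setminus F^g_t|$, weighted by the masses of the states $u$. Lemma 2 bounds this quantity in three cases:

- It is at most $30aL$ if $u=t+d$ with $|d|\le5L$.
- It is at least $\frac{15}4aL$ for any other state that is not remote.
- It is at least $1500aL$ for a remote state.

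Assign to each state with the residue of $t+d$ the value $|F^g_{t+d}\setminus F^g_t|$, and to every other state the value $\frac{15}4aL$. This never exceeds the true value, and for remote states it falls short by at least $1470aL$. Adding the register columns, we obtain

$$D(x^t,y)\ge\sum_d\rho_dD(x^t,x^{t+d})+\tfrac{45}4aL\rho^*+1470aL\zeta. \tag{11}$$

*The cost.* Let slot $r$ watch $\kappa\in J$. Every state $u$ of clock $g$ that is not remote has $h_r(u)\equiv h_r(t)$ modulo $Q_g$. By (10) and the Chinese remainder theorem, the slot has mass at most $\frac43\zeta$ on states with $h\ne h_r(t)$. By (T2), its mass on states with digit one is at least $\sum_d\rho_db_\kappa(t+d)$. So its column of cost $2^{-\kappa}$ has value at least

$$\sum_d\rho_db_\kappa(t+d)-\tfrac43\zeta.$$

All costs are nonnegative, and $\sum_{\kappa\in J}2^{-\kappa}<128L\,2^{-i}<1024aL\mu_t$. Therefore

$$cy\ge\sum_d\rho_dN_{t+d}-1366aL\mu_t\zeta. \tag{12}$$

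Combining (11) and (12) gives

$$cy+\mu_tD(x^t,y)\ge\sum_d\rho_d\bigl(N_{t+d}+\mu_tD(x^t,x^{t+d})\bigr)+\tfrac{45}4aL\mu_t\rho^*+104aL\mu_t\zeta.$$

By Lemma 3 and the bound $N_t\le9aL\mu_t$, the right side is at least $N_t$.

*The case of equality.* Equality requires $\zeta=0$, $\rho_0+\rho_1=1$, and equality in the estimate for each register. Each register then has mass at least $\rho_0$ on its state at time $t$, so $y\ge\rho_0x^t$. If $\rho_1=0$, then $y=x^t$. Otherwise $(y-\rho_0x^t)/\rho_1$ is feasible and puts the full mass of each clock on $t+1$, so it equals $x^{t+1}$. Conversely, equality holds on the segment by Lemma 3. □

### 4.4. Reaching Optimality

*Proof of Proposition 4.* Put

$$t_0=wL,\qquad t_1=(wH-w-1)L,\qquad \Lambda=20aL,\qquad \varepsilon=\Lambda\mu_{t_1}/2.$$

Add an *exit column* of cost $-\varepsilon$ that covers all existing rows. Then add $\Lambda-1$ new rows, each covered by all states of clock 1 and by its own singleton column of cost zero.

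The exit column and the new singletons form a solution $x^*$. The new polytope is the convex hull of $x^*$ and the old one, with the value of the exit column as the coefficient of $x^*$. Hence $x^*$ is optimal for the relaxation, and $D(x^t,x^*)=\Lambda$.

Start ISUD at $x^{t_0}$, and consider a time $t$ with $t_0\le t\le t_1+L$. An integer solution $y$ other than $x^t$ and $x^*$ differs from $x^t$ in some clock. By Lemma 2, $D(x^t,y)\ge3a/4>1$. So no column outside $x^t$ is compatible, and Step 1 does nothing.

By Lemma 4, the best mean improvement within the old polytope is $\mu_t$, attained only in the direction of $x^{t+1}$. In the direction of $x^*$, the mean improvement is $(N_t+\varepsilon)/\Lambda$. The optimal set of *CP* is therefore one of these two normalized directions, or the segment between them. Every basic optimal solution points to $x^{t+1}$ or to $x^*$, and it is column disjoint.

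If $t\le t_1$, then (9) gives

$$(N_t+\varepsilon)/\Lambda\le\tfrac9{20}\mu_t+\tfrac12\mu_{t_1}<\mu_t,$$

so the algorithm moves to $x^{t+1}$. If it reaches $t=t_1+L$, then $\mu_t=\varepsilon/\Lambda$ and it moves to $x^*$. Thus it arrives at $x^*$ without branching, after more than $t_1-t_0$ moves, and stops there.

It remains to choose the parameters. There are $O(wL)$ register and tie rows and $O(L^2)$ other rows. So the number of rows is at most $KL^2$ for an absolute constant $K$. The same bound holds for the number of singleton and exit columns.

Let $L$ be the largest power of two with $KL^2\le m/2$, and let $Q$ be the largest even integer with $2wQ^3\le n/4$. For large $m$, we have $\ell\ge10$, $Q\ge4$, and $wQ_3\le n\le2^{m^{1/3}}\le2^a$. The slots have $2wH\le n/4$ states. The clocks have

$$3Q\Pi=O(n^{1/3}\sqrt m\log m)=o(n)$$

states. Hence there are at most $n$ columns, and

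$$t_1-t_0=(wH-2w-1)L=\Omega(n\sqrt m).$$

Finally, the columns are distinct. Different registers have different register rows, the ties separate the states of a slot, and the padding separates the states of a clock. If full row rank is required, delete the redundant rows. This changes neither the polytope nor the moves. □

**Remark 1.** After scaling, the costs are integers of $O(n)$ bits. Large costs cannot be avoided. For integer costs with $|c_j|\le C$, relation (3) gives $1\le G_{T-1}\le2mC(1-1/m)^{T-1}$, and hence $T\le1+m\ln(2mC)$. Bounds of this kind are known for maximum-ratio augmentation (Le Bodic et al. 2018).

## 5. The Number of Moves in Phase $k$

In phase $k$, the set of priced columns changes with the solution, so Proposition 3 does not apply. However, only a column with more than $k$ rows can be left unpriced, and a solution contains at most $m/k$ such columns. We show that this number governs the worst case.

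### 5.1. An Upper Bound

**Proposition 5.** *Let $1\le k\le m\le n$. In any run of ISUD, with or without branching, the number of branch-free moves made in phases $k$ and higher is at most*

$$\bigl(1+n(1+m\ln m)\bigr)\,(3nk/m)^{m/k}.$$

*Proof.* Call a column *large* if it covers more than $k$ rows. The number of possible sets of large columns in a solution is at most

$$\sum_{j\le m/k}\binom nj\le(3nk/m)^{m/k}.$$

Fix such a set $B$, and let $X_B$ be the face of $X$ on which all other large columns vanish. Let $G(y)=cy-\min_{X_B}c$. By duality, $G(y)=\gamma y$ on $X_B$ for some $\gamma\ge0$.

Let $x^1,x^2,\dots$ be the successive solutions whose set of large columns is $B$ and from which a counted move is made. At each of them, every column allowed in $X_B$ has degree at most $k$. By Proposition 1, the move from $x^l$ lowers the cost by at least $G(x^l)/m$. All intervening moves also lower the cost, so

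$$G(x^{l+1})\le(1-1/m)\,G(x^l).$$

Only the last term of the sequence can have $G=0$.

If $G(x^l)>0$, then $x^l$ contains a column $j$ with $\gamma_j\ge G(x^l)/m$. After $h=\lfloor m\ln m\rfloor+1$ further terms, $G$ is below $\gamma_j$, and column $j$ never appears in the sequence again. Hence the sequence has at most $nh+1$ terms. Multiplying by the number of sets $B$ gives the bound. □

For $k=m$, only $B=\varnothing$ occurs, and this proof gives the $O(nm\log m)$ bound mentioned in §1.

### 5.2. A Lower Bound with the Same Order of Exponent

The construction is a counter in which the degree restriction forbids all shortcuts. Counters are a common source of long paths in local search (see, for example, Cohen et al. 2020). Here the neighborhood is prescribed by the algorithm, so the restriction must be encoded in the rows.

**Proposition 6.** *Let $2\le k\le m/1537$ and $2m\le n\le2^km$. There is an instance with at most $m$ rows, at most $n$ columns, and $O(k)$ nonzeros per column, together with an initial solution, such that the following hold.*

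1. *The polytope $X$ is integral. In every phase, all moves of ISUD are branch-free moves of Step 2.*
2. *No phase numbered 2 or higher is exhausted at a nonoptimal solution.*
3. *Reaching the optimum by moves in phases at most $k$ takes at least $(nk/m)^{\lfloor m/(1537k)\rfloor}$ moves.*

*Proof.* Put

$$a=3k,\qquad r=\lfloor m/(1537k)\rfloor,\qquad q=\lceil nk/m\rceil+1.$$

Since $2q\le4nk/m\le4k2^k\le2^a$, Lemma 1 provides sets $C_u$ indexed by *labels* $u\in\mathbb Z_{2q}$.

There are $r$ *cells*. Each cell has one main row and, for each $\omega\in\Omega$, a *lock* made of two rows $\alpha$ and $\beta$. Each lock has two *filler* columns of cost zero, $\{\alpha\}$ and $\{\alpha,\beta\}$.

A column *occupies a cell with label $u$* if it covers the main row of the cell and

- neither row of the locks in $C_u$,
- both rows of the locks in $C_{u+1}\setminus C_u$,
- only the row $\beta$ of every other lock.

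For $1\le i\le r$, there are two kinds of *main* columns.

| Column | Range | Cells occupied | Cost |
|---|---|---|---|
| $B_{i,v}$ | $0\le v<q$ | cell $i$ with label $2v$ | $v(q+1)^i$ |
| $E_{i,v}$ | $1\le v<q$ | cell $i$ with label $2v-1$ and, if $i>1$, cell $i-1$ with label $-1$ | $v(q+1)^i-(q+1)^{i-1}$ |

The column $B_{i,v}$ says that digit $i$ has value $v$, and $E_{i,v}$ is an intermediate stage in decreasing that digit. The initial solution uses $B_{i,q-1}$ for every $i$. The unique optimum uses $B_{i,0}$ for every $i$.

There are $r(1+512a)\le m$ rows, at most $m\le n/2$ fillers, and fewer than $2qr\le n/2$ main columns. The columns are distinct, and each meets at most two cells.

*Proof of 1.* Given nonnegative values of the main columns that satisfy the main rows, the lock rows determine the fillers. The value of $\{\alpha,\beta\}$ is the mass of the main columns of its cell that cover neither row. The value of $\{\alpha\}$ is the mass of those that cover only $\beta$. These values are nonnegative, and they are integer when the main columns are.

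On the main rows, each main column has consecutive ones. This matrix is totally unimodular, so $X$ is integral. A basic solution of *CP* corresponds to an edge of a face of $X$. Its support lies in the integer solution at the other end of the edge, and it is therefore column disjoint.

An integer solution is determined by the labels of its cells. Changing a label from $u$ to $u'$ brings in the fillers $\{\alpha,\beta\}$ of $C_{u'}\setminus C_u$, and there are at least $3a/4>1$ of them. So Step 1, which brings in a single column, never makes a move.

*The priced columns.* Suppose that a cell currently has label $u$. Its clusters $\{\alpha,\beta\}$ are those of the locks in $C_u$. A column occupying this cell with label $u'$ partially covers exactly

$$|C_u\setminus(C_{u'}\cup C_{u'+1})|$$

of them. This number is zero if $u'\in\{u,u-1\}$. Otherwise it is at least $a/2>k$.

Call a main column *admissible* if $u'\in\{u,u-1\}$ in each cell that it occupies. An admissible column can partially cover only the current main columns of its cells, so its degree is at most 2. Every other main column has degree above $k$. Fillers have degree at most 2.

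*Proof of 2.* Suppose first that the solution contains some $E_{i,v}$. Replace it by $B_{i,v-1}$ and, if $i>1$, by $B_{i-1,q-1}$. The cost falls by $(q+1)^{i-1}$ if $i>1$, and by $q$ if $i=1$.

Otherwise take the least $i$ for which the solution contains $B_{i,v}$ with $v>0$. Replace this column and, if $i>1$, the column $B_{i-1,0}$ by $E_{i,v}$. The cost falls by $(q+1)^{i-1}$.

In both cases the new main columns are admissible. After adjusting the fillers, we have a cheaper solution that uses only columns of degree at most 2. Hence $Z^{CP}<0$ in every phase numbered 2 or higher.

*Proof of 3.* In a phase at most $k$, each move either preserves the label of a cell or lowers it by one modulo $2q$. Every cell starts at label $2q-2$ and ends at label $0$. Let $d_i$ be the number of moves in which cell $i$ passes from $2v$ to $2v-1$ for some $v$ with $1\le v<q$. Then $d_r\ge q-1$.

Consider such a move with $i>1$. The column $E_{i,v}$ enters, so cell $i-1$ has label $-1$ afterward. Before the move, cell $i$ had an even label, so no column $E_{i,v'}$ was present and cell $i-1$ did not have label $-1$. Thus cell $i-1$ passes from $0$ to $-1$ at least $d_i$ times.

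After each of these passages, that cell must run through all the labels to return to $0$. Hence $d_{i-1}\ge(q-1)d_i$, and

$$d_1\ge(q-1)^r\ge(nk/m)^r.\qquad\square$$

**Corollary 3.** *Let $2\le k\le m/1537$ and $2m\le n\le2^km$. Over instances with at most $m$ rows and $n$ columns, the largest number of branch-free moves that a run can make in phase $k$ lies between*

$$(nk/m)^{m/(3074k)}\qquad\text{and}\qquad(nk/m)^{5m/k}.$$

*Proof.* For the lower bound, run phase $k$ to exhaustion on the instance of Proposition 6.

For the upper bound, the proof of Proposition 5 applies unchanged when $m$ and $n$ are upper bounds on the dimensions. Put $z=nk/m\ge4$ and $d=m/k\ge1$. Then $z^d\ge zd=n$, so the bound of Proposition 5 is at most $n^3(3z)^d\le z^{5d}$. □

**Remark 2.** Proposition 6 applies to every sequence of phases that exhausts some phase between 2 and $k$ before using a phase above $k$. For $k=2$ and $n=2m$, such a run makes at least $4^{\lfloor m/3074\rfloor}$ moves, although the columns have bounded size. On the same instance, the mono-phase algorithm never branches, and by Corollary 1 it finishes in $O(m^{3/2}\sqrt{\log m})$ moves.

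**Remark 3.** For $n=2m$ and $k\ge2$, Proposition 5 and Corollary 3 show that the worst-case number of branch-free moves in phase $k$ is polynomial in $m$ if and only if $k=\Omega(m)$.

## 6. Conclusion

When ISUD prices all columns, a staircase built without branching has $O(n\sqrt{m\log m})$ moves. For large $m$ and $m\le n\le2^{m^{1/3}}$, it can have $\Omega(n\sqrt m)$ moves. When pricing is limited to degree $k$, the worst case becomes $(nk/m)^{\Theta(m/k)}$ in the range of Corollary 3, and the lower bound holds on integral polytopes. In the worst case, the two variants therefore rank in the opposite order to the one observed on crew scheduling problems. Column-disjoint solutions alone do not explain the speed of the multi-phase strategy.

Three questions remain. A factor $\sqrt{\log m}$ separates the two mono-phase bounds. The lower bound of §5 does not cover phase 1. Finally, we have not bounded the number of moves obtained by branching, which need not have the best mean improvement.
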